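\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\begin{document}
\title{A Busy-Cycle Proof of the Request Distance Formula for One-dimensional Service Networks with Poisson Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider users on a half-line who must be allocated to servers on their right. Panigrahy et al.\ showed that two policies, Move to Right (MTR) and Unidirectional Gale-Shapley (UGS), have the same expected request distance. For Poisson users and renewal servers they computed this distance by solving a bulk service queue with accessible batches and an exceptional first service. We give a short proof of both results. One busy period of the queue is a stopped random walk, and summing along the walk gives a division with remainder of generating functions. The quotient yields the queue length distribution and the remainder yields its unknown constants. The proof covers every batch size and all service distributions with finite means, provided the queue is stable. The formula for the mean also needs finite second moments. The same argument shows that the equations for the constants have a unique solution, and it extends to bounded i.i.d.\ server capacities.
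\end{abstract}

\section{Introduction}
When vehicles are dispatched along a one-way street, or tasks are offloaded to roadside servers, a request can be met only on one side of its origin. The cost of an allocation is its \emph{request distance}, the distance from a user to the server it receives. Since servers have limited capacity, a request may pass several of them before it is accepted.

Panigrahy et al.\ \cite{P19,P20} analyze this problem in two steps. They first show that equally many requests pass each point under MTR and UGS \cite[Theorem 1]{P19}. They then find the distribution of this number when users are Poisson and servers form a renewal process \cite[Section VI-C]{P19}. The second step is their central analytic result. It solves a queue with exceptional service and accessible batches (ESABQ).

Their solution follows the queue length, the residual service time and the service type through a system of Chapman-Kolmogorov equations. It takes a double transform, eliminates an unknown function, and passes to a limit in one variable. A root-counting theorem from \cite{ALW} then supplies linear equations for the remaining constants.

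In this paper we work inside a single busy cycle. Let $c$ be the maximum batch size, and let $A$ and $B$ be the generating functions of the number of arrivals in a regular and an exceptional service. Removing first the last term and then the first term from one sum gives
\[
B(z)=(z^c-A(z))\,G(z)+R(z),\qquad \deg R<c .
\]
Here $G$ records the queue lengths at which regular services begin, and $R$ records the size of the last batch. The formulas of \cite{P19} follow once we add up the time spent in each service.

Our contributions are the following.
\begin{enumerate}
\item A proof by one induction that MTR and UGS are equivalent and optimal among unidirectional policies. The proof in \cite{P19} starts from the assertion that their busy cycles coincide, which we do not need.
\item A proof of the ESABQ formulas for arbitrary regular and exceptional service distributions, assuming stability and finite means (finite second moments for the mean). It uses no differential equations, double transforms or ergodicity criteria. Existence of the steady state and the root count are included.
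\item An identification of the constants as the coefficients of an interpolation polynomial, up to an explicit factor. This shows that the linear equations of \cite{P19} determine them, a point not proved there.
\item A closed form for Poisson users and bounded i.i.d.\ capacities, from the same two identities.
\end{enumerate}
We do not revisit the bidirectional algorithm of \cite{P19}, its heavy traffic conjecture, or the formula for non-Poisson users that it adapts from earlier work.

Section \ref{sec:rel} reviews earlier work and Section \ref{sec:pre} fixes the model. Section \ref{sec:uni} compares the policies. Section \ref{sec:main} contains the main proof, Section \ref{sec:het} treats random capacities, and Section \ref{sec:con} concludes.

\section{Related Work}\label{sec:rel}
\noindent\textit{Unidirectional Matching:} UGS is due to Abadi and Prabhakar \cite{AP}. MTR and ESABQ come from \cite{P19}, whose extended version \cite{P20} also uses supplementary variables. We know of no other published derivation for ESABQ. The recursion in Section \ref{sec:uni} is Lindley's \cite{Lindley}, and the area argument there is the usual proof of Little's law.

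\noindent\textit{Bulk and Exceptional Service:} Welch \cite{Welch} solved the case $c=1$. Bailey \cite{Bailey} analyzed bulk service through the zeros of $z^c-A(z)$. For constant capacity, the product formula in Section \ref{sec:het} and the factorization behind it are his. A standard alternative to supplementary variables is to prove that the chain embedded at departures is ergodic, solve it, and convert to time averages by rate balance (see \cite{BBKM}). That is the method closest to ours. Our identity \eqref{eq:div} is the balance equation of that chain summed over a cycle, and is a form of Wald's identity \cite{Wald}. On a cycle, existence and the conversion each take one line.

\noindent\textit{Roots and Boundary Constants:} Root counts that need only a finite mean are known \cite{Klimenok,ALW}. Lemma \ref{lem:roots} is a special case, and the use of the argument principle follows \cite{Klimenok}. Solvability of root equations is studied for M/G/1 type chains in \cite{GHST}, and through Vandermonde matrices for random walks in \cite{Grigutis}. Interpolation at the roots is a known device in lattice path enumeration \cite[Remark 2.5]{AAB}. Thus the tools are classical, and our contribution is the short derivation they give for this model.

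\section{Technical Preliminaries}\label{sec:pre}
\subsection{User and server spatial distributions}
Users lie at $0\le r_1\le r_2\le\cdots$ and servers at $0\le s_1\le s_2\le\cdots$, with finitely many in any bounded interval. Server $j$ accepts at most $c_j$ users. With $s_0=0$, \emph{gap} $j$ is $(s_{j-1},s_j]$, except that gap $1$ also contains $0$.

In the random model, users and servers form independent renewal processes of rates $\lambda,\mu\in(0,\infty)$. A typical gap length $X$ has distribution $F_X$, and $\rho=\lambda/\mu$. Until Section \ref{sec:het}, the random model has $c_j=c>\rho$. We call it PRGS when the users are Poisson.

\subsection{Allocation policies}
A policy is \emph{unidirectional} if it never allocates a user to a server on its left. Servers at the same location are met in order of index.
\begin{itemize}
\item \textbf{MTR} treats users from left to right and gives each the first server on its right with spare capacity.
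\item \textbf{UGS} sends rays rightward from all users at once and at equal speed. A ray stops at the first server that has spare capacity when the ray arrives. Ties are broken arbitrarily.
\end{itemize}
Let $D_i^P$ be the request distance of user $i$ under policy $P$, infinite if the user is not allocated. The expected request distance $\E[D^P]$ is the limit of $n^{-1}\sum_{i\le n}D_i^P$. Likewise, steady-state probabilities are long-run fractions of length or time. This convention also covers equally spaced servers.

\subsection{Standard tools}
We use three textbook facts; see \cite{Asmussen} for the first two.
\begin{itemize}
\item \emph{Wald's equation.} If the $\zeta_j\ge0$ have a common finite mean and each is independent of the event $\{J\ge j\}$, then $\E\sum_{j=1}^J\zeta_j=\E[J]\,\E[\zeta_1]$.
\item \emph{Renewal-reward theorem.} If a nonnegative reward accrues over i.i.d.\ cycles of finite positive mean length, then its long-run rate is almost surely the mean reward per cycle divided by the mean length.
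\item \emph{Argument principle.} Let $f$ be continuous on $|z|\le1$, analytic inside, and nonzero on $|z|=1$. Its number of zeros, with multiplicity, is the winding number of $f(e^{it})$ about $0$.
\end{itemize}
Derivatives at $z=1$ are taken from the left.

\section{Unidirectional Allocation Policies}\label{sec:uni}
Let $N_x^P$ count the users in $[0,x]$ that policy $P$ does not allocate to a server in $[0,x]$. Superscripts $U$ and $M$ stand for UGS and MTR.

\begin{theorem}\label{th:equiv}
For all locations and capacities, every unidirectional policy $P$ and every $x\ge0$, we have $N_x^U=N_x^M\le N_x^P$.
\end{theorem}
\begin{proof}
Let $V_j$ count the users in gap $j$. Let $H_j$ count the users in the first $j$ gaps who are not allocated to the first $j$ servers, so $H_0=0$. Only $H_{j-1}+V_j$ users are available to server $j$. Hence
\[
H_j\ge\max(H_{j-1}+V_j-c_j,\,0),
\]
with equality if server $j$ is full or $H_j=0$. Under MTR and UGS a request passes only full servers, so equality always holds. By induction, these two policies have the same $H_j$ and no unidirectional policy has a smaller one. For $s_j\le x<s_{j+1}$, we obtain $N_x$ from $H_j$ by adding the users of gap $j+1$ up to $x$, whose number does not depend on the policy.
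\end{proof}

\begin{corollary}\label{cor:equiv}
In the random model with $\rho<c$, we have $\E[D^U]=\E[D^M]\le\E[D^P]$ for every unidirectional $P$, whenever these steady-state averages exist.
\end{corollary}
\begin{proof}
User $i$ is counted in $N^P$ on an interval of length $D_i^P$ starting at $r_i$. Therefore
\begin{equation}\label{eq:area}
\sum_{r_i\le x}D_i^P\ge\int_0^xN_y^P\,dy,\qquad\text{with equality if }N_x^P=0 .
\end{equation}
By Theorem \ref{th:equiv}, the claimed relations hold for these sums at every $x$ with $N^M_x=0$. Such $x$ are almost surely unbounded. Otherwise all but finitely many servers would be full, and the strong law would give $c\mu\le\lambda$.
\end{proof}
From now on $N_x$ and $D$ refer to either MTR or UGS.

\section{Unidirectional General Matching}\label{sec:main}
\subsection{Exceptional service and accessible batches}\label{sub:model}
In ESABQ, customers arrive in a Poisson process of rate $\lambda$. Services run back to back while the system is nonempty. When a service ends with $n$ customers present, $\min(n,c)$ of them leave. The first service of a busy period is \emph{exceptional} and has duration $Z$, with an arbitrary distribution $F_Z$. The others are \emph{regular} and have distribution $F_X$.

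A \emph{cycle} is an idle period together with the next busy period. Cycles are i.i.d. Within a cycle, the service durations and the arrival process after the first arrival are independent. We allow $Z$ to depend on the preceding idle period.\footnote{If it does not, the cycle length has a density. The long-run fractions computed below are then also the limiting probabilities as time tends to infinity, by the limit theorem for regenerative processes with nonlattice cycles of finite mean \cite[Chapter VI]{Asmussen}.}

Under PRGS, $N_x$ is such a queue with $x$ as time. A cycle ends at the first server that leaves no request pending after a user has appeared. The duration $Z$ is the distance from the first user of the cycle to the next server, and the regular services are the gaps that follow. Gaps together with their users are i.i.d., and $Z$ comes from the first gap that contains a user. Thus $Z$ is distributed as $X-Y$ given $Y\le X$, where $Y$ is exponential with rate $\lambda$ and independent of $X$. In particular, each moment of $Z$ is finite if that of $X$ is.

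Put $\theta=\lambda(1-z)$ and $\rho_Z=\lambda\E[Z]$. The numbers of arrivals in a regular and an exceptional service have generating functions
\[
A(z)=\E[e^{-\theta X}],\qquad B(z)=\E[e^{-\theta Z}],
\]
and means $\rho$ and $\rho_Z$. If $|z|=1$ and $z\ne1$, then $\operatorname{Re}\theta>0$ and so $|A(z)|<1$. Hence the next lemma applies to $F=A$.

\begin{lemma}\label{lem:roots}
Let $F$ be a probability generating function with $F'(1)<c$ and with $|F(z)|<1$ for $|z|=1$, $z\ne1$. Then the zeros of $z^c-F(z)$ in $|z|\le1$ are a simple zero at $1$ and exactly $c-1$ zeros in $|z|<1$, counted with multiplicity.
\end{lemma}
\begin{proof}
Let $q_n$ be the probability of a value greater than $n$, so that $\sum_nq_n=F'(1)$. The function
\[
f(z)=\frac{z^c-F(z)}{z-1}=\sum_{n=0}^{c-1}z^n-\sum_{n\ge0}q_nz^n
\]
is continuous on $|z|\le1$ and analytic inside, and $f(1)>0$. At the other points of the circle,
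\[
z^{1-c}f(z)=\frac{1-z^{-c}F(z)}{1-z^{-1}}
\]
is a ratio of two numbers with positive real parts. So $z^{1-c}f(z)$ avoids $(-\infty,0]$ on the circle and has winding number $0$. Thus $f$ has winding number $c-1$.
\end{proof}

\subsection{Queue length distribution}
Let $\xi_1,\dots,\xi_{c-1}$ be the zeros of $z^c-A(z)$ in $|z|<1$. Let $N(z)$ be the generating function of the steady-state number of customers.

\begin{theorem}\label{th:main}
Consider ESABQ with $\rho<c$ and $\rho_Z<\infty$. The steady-state distribution exists, and for $|z|\le1$ with $z^c\neq A(z)$,
\begin{equation}\label{eq:N}
N(z)=\frac{\sum_{k=1}^ca_k\bigl[z^c-z^k+z(1-z^c)B(z)-(1-z^k)A(z)\bigr]}{\lambda(1-z)\,(z^c-A(z))}.
\end{equation}
The constants $a_1,\dots,a_c$ are the unique solution of the conditions
\begin{gather}
\sum_{k=1}^ca_k\bigl(B(z)-z^{k-1}\bigr)\ \text{ vanishes at $\xi_1,\dots,\xi_{c-1}$, with multiplicity,}\label{eq:roots}\\
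\sum_{k=1}^ca_k\bigl(c(1+\rho_Z)-\rho k\bigr)=\lambda(c-\rho).\label{eq:norm}
\end{gather}
\end{theorem}
\begin{proof}
\emph{The walk.} Number the services of a busy period $0,1,\dots,J$, and let $V_j$ count the arrivals during service $j$. Continue the sequence beyond $J$ with independent regular services. Set
\[
W_j=V_0+\dots+V_j-cj .
\]
For $j\le J$, service $j$ ends with $W_j+1\ge1$ customers present. Thus $J$ is the first $j$ with $W_j<c$. By Wald's equation,
\[
0\le\E[W_{\min(J,n)}]=\rho_Z-(c-\rho)\,\E[\min(J,n)]
\]
for every $n$, so $m=\E[J]$ is finite. The mean cycle length $\tau$ then satisfies
\begin{equation}\label{eq:tau}
\lambda\tau=1+\rho_Z+\rho m<\infty ,
\end{equation}
and the steady state exists by the renewal-reward theorem.

\emph{Two identities.} For $|z|\le1$ define
\[
R(z)=\E\bigl[z^{W_J}\bigr],\qquad G(z)=\E\sum_{j=0}^{J-1}z^{W_j-c}.
\]
Here $R$ is a polynomial of degree less than $c$, and $G$ is a power series whose nonnegative coefficients sum to $m$. Service $j+1$ takes place when $J>j$, and it begins with $W_j-c+1$ customers. Its duration and arrivals are independent of $W_0,\dots,W_j$, and hence of the event $\{J>j\}$.

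Consider $\E\sum_{j=0}^Jz^{W_j}$. Separating the last term gives $z^cG+R$. Separating the first term gives $B+AG$, since $W_{j+1}=(W_j-c)+V_{j+1}$. Hence
\begin{equation}\label{eq:div}
B=(z^c-A)\,G+R .
\end{equation}

Next let $L(t)$ be the number of customers at time $t$, take $z\ne1$, and integrate $z^{L(t)}$ over a cycle. In expectation, a regular service that begins with $n$ customers contributes $z^n\,\E\int_0^Xe^{-\theta t}dt=z^n(1-A)/\theta$. Similarly the exceptional service contributes $z(1-B)/\theta$. The idle period contributes $1/\lambda=(1-z)/\theta$. By the renewal-reward theorem the total is $\tau N(z)$, so
\begin{equation}\label{eq:time}
\theta\tau N=1-zB+z(1-A)\,G .
\end{equation}

\emph{The formula.} Multiply \eqref{eq:time} by $z^c-A$ and use \eqref{eq:div}:
\begin{align*}
\theta\tau(z^c-A)N&=(z^c-A)(1-zB)+z(1-A)(B-R)\\
&=z^c-zR+z(1-z^c)B-(1-zR)A .
\end{align*}
Define the $a_k$ by $\sum_ka_kz^{k-1}=R(z)/\tau$. Then $\sum_ka_k=1/\tau$, and the last display is \eqref{eq:N}.

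\emph{The constants.} By \eqref{eq:div}, $R$ agrees with $B$ at $\xi_1,\dots,\xi_{c-1},1$, with multiplicity. This gives \eqref{eq:roots}. Let $K=W_J+1$ be the size of the last batch, so that $\P(K=k)=\tau a_k$. Dividing $B-R=(z^c-A)G$ by $z-1$ and letting $z\uparrow1$ gives
\begin{equation}\label{eq:m}
(c-\rho)m=\rho_Z-R'(1)=\E[1+\rho_Z-K].
\end{equation}
With \eqref{eq:tau} this yields $\lambda\tau(c-\rho)=\E[c(1+\rho_Z)-\rho K]$, which is \eqref{eq:norm}.

Finally, let $(a_k')$ be any solution of \eqref{eq:roots} and \eqref{eq:norm}, and let $s=\sum_ka_k'$. The polynomials $\sum_ka_k'z^{k-1}$ and $sR$ have degree less than $c$, and both agree with $sB$ at the $c$ points $\xi_1,\dots,\xi_{c-1},1$, with multiplicity. So they are equal. Thus $(a_k')$ is a multiple of $(a_k)$, and \eqref{eq:norm} forces the multiple to be $1$.
\end{proof}

The proof also gives the constants explicitly. The polynomial $R$ is the Hermite interpolant of $B$ at $\xi_1,\dots,\xi_{c-1},1$, and
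\[
\sum_{k=1}^ca_kz^{k-1}=\frac{\lambda(c-\rho)\,R(z)}{c(1+\rho_Z)-\rho\,(1+R'(1))}.
\]

\subsection{Expected request distance}
\begin{corollary}\label{cor:mean}
In Theorem \ref{th:main}, suppose also that $\beta_X=\lambda^2\E[X^2]$ and $\beta_Z=\lambda^2\E[Z^2]$ are finite. Then the mean number of customers is
\begin{equation}\label{eq:mean}
\overline N=\frac{1}{2\lambda(c-\rho)^2}\sum_{k=1}^ca_k\Bigl[(c-\rho)\bigl(c\beta_Z+2c\rho_Z-\rho k(k-1)\bigr)+c(1+\rho_Z-k)\bigl(\beta_X-(c-1)\rho\bigr)\Bigr].
\end{equation}
Under PRGS with $\rho<c$ and $\E[X^2]<\infty$, the expected request distance exists for both MTR and UGS and equals $\overline N/\lambda$.
\end{corollary}
\begin{proof}
We have $A''(1)=\beta_X$ and $B''(1)=\beta_Z$. Expand the numerator and denominator of $G=(B-R)/(z^c-A)$ to second order at $1$. This shows that $G'(1)$ is finite and gives the first line below. Expanding \eqref{eq:time} then gives the second:
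\begin{align*}
2(c-\rho)G'(1)&=\beta_Z-R''(1)+\bigl(\beta_X-c(c-1)\bigr)m,\\
\lambda\tau\overline N&=\rho_Z+\rho m+\tfrac12(\beta_Z+\beta_Xm)+\rho G'(1).
\end{align*}
By \eqref{eq:m}, $(c-\rho)(\rho_Z+\rho m)=c\rho_Z-\rho R'(1)$. Also $R''(1)+2R'(1)=\E[K(K-1)]$. Eliminating $G'(1)$ therefore gives
\[
2(c-\rho)\lambda\tau\overline N=c\beta_Z+2c\rho_Z-\rho\,\E[K(K-1)]+cm\bigl(\beta_X-(c-1)\rho\bigr).
\]
Multiply by $(c-\rho)/\tau$ and use \eqref{eq:m} to obtain \eqref{eq:mean}.

Under PRGS, \eqref{eq:area} shows that the total request distance in a cycle is the area under $N_x$, whose mean is $\tau\overline N$. A cycle contains $1+\rho_Z+\rho m=\lambda\tau$ users on average. The renewal-reward theorem, with cycle length measured in users, gives $\E[D]=\overline N/\lambda$.
\end{proof}
The Appendix matches these expressions with the forms printed in \cite{P19}.

\section{Discussion of Heterogeneous Server Capacities}\label{sec:het}
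Now consider PRGS with capacities that are i.i.d.\ copies of $C\in\{1,\dots,c\}$, independent of all locations. This is the setting of \cite[Section VII-B]{P19}. Let $\Gamma(z)=\E[z^{c-C}]$ and assume $\rho<\E[C]$. Then $(A\Gamma)'(1)=\rho+c-\E[C]<c$, so Lemma \ref{lem:roots} applies to $A\Gamma$. In this section $\xi_1,\dots,\xi_{c-1}$ are the zeros of $z^c-A\Gamma$ in $|z|<1$. Let $H(z)$ be the generating function of the long-run distribution of $H_j$, the number of requests that pass a server.

\begin{corollary}\label{cor:het}
Under these assumptions, wherever the denominators are nonzero in $|z|\le1$,
\[
H(z)=\frac{(\E[C]-\rho)(z-1)}{z^c-A(z)\Gamma(z)}\prod_{i=1}^{c-1}\frac{z-\xi_i}{1-\xi_i},
\qquad N(z)=H(z)\,\frac{1-A(z)}{\rho(1-z)} .
\]
If also $\E[X^2]<\infty$, then for both MTR and UGS
\[
\E[D]=\frac{\mu\E[X^2]}{2}+\frac1\lambda\Biggl[\sum_{i=1}^{c-1}\frac1{1-\xi_i}+\frac{(A\Gamma)''(1)-c(c-1)}{2(\E[C]-\rho)}\Biggr].
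\]
\end{corollary}
\begin{proof}
In the proof of Theorem \ref{th:main}, add $c-C_j$ to $V_j$ in the definition of the walk, where $C_j$ is the capacity for service $j$. The drift is now $\rho-\E[C]<0$. It remains true that $W_j\ge0$ for $j\le J$, that $J$ is the first $j$ with $W_j<c$, and that service $j+1$ begins with $W_j-c+1$ customers. So $m$ is finite, \eqref{eq:tau} and \eqref{eq:time} are unchanged, and \eqref{eq:div} becomes $B\Gamma=(z^c-A\Gamma)G+R$.

Under PRGS, $zB$ is the generating function of the number of users in a gap, given that there is at least one. That is, $zB=1-\kappa(1-A)$ with $\kappa=1/(1-A(0))$. The two identities become
\begin{align*}
\theta\tau N&=(1-A)(\kappa+zG),\\
(z^c-A\Gamma)(\kappa+zG)&=\kappa z^c+(1-\kappa)\Gamma-zR .
\end{align*}
The last expression is a polynomial of degree at most $c$ that vanishes at $1,\xi_1,\dots,\xi_{c-1}$, with multiplicity. It is therefore a constant times $(z-1)\prod_i(z-\xi_i)$.

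The coefficient of $z^n$ in $\kappa+zG$ is the mean number of servers in a cycle with $H_j=n$. For $n\ge1$ this is the definition of $G$. For $n=0$ we count the last server and those in the idle period, of which there are $\kappa-1$ on average. So $H$ is proportional to $\kappa+zG$, and $H(1)=N(1)=1$ fixes the constants. Finally $\E[D]=N'(1)/\lambda$, as in Corollary \ref{cor:mean}.
\end{proof}
Taking $\Gamma=1$ gives the PRGS request distance for constant capacity without computing $F_Z$ or the $a_k$.

\section{Conclusion}\label{sec:con}
MTR and UGS are equivalent because neither lets a request pass a server with spare capacity. For Poisson users in a stable network, their common performance follows from the two busy-cycle identities \eqref{eq:div} and \eqref{eq:time}. These identities give the ESABQ distribution for any exceptional service time of finite mean, determine its constants by interpolation, and carry over to bounded i.i.d.\ capacities.

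\section{Appendix}
\subsection{Agreement with the formulas of \cite{P19}}
In the notation of \cite{P19}, $A(z)=F_X^*(\theta(z))$, $B(z)=F_Z^*(\theta(z))$, $\beta_X=\lambda^2\sigma_X^{(2)}$ and $\beta_Z=\lambda^2\sigma_Z^{(2)}$. Our \eqref{eq:N} and \eqref{eq:norm} are then its equations (31) and (32).

Its root equations (29) have $z^{k-c-1}A(z)$ where \eqref{eq:roots} has $z^{k-1}$. The difference is $z^{k-c-1}(z^c-A(z))$, and $\xi_i\ne0$ because $A(0)>0$. So the two sets of conditions are equivalent, including multiplicities.

The bracket in \eqref{eq:mean} expands to
\[
\beta_Zc(c-\rho)+\beta_Xc(1+\rho_Z-k)+\bigl(ck(c-k)+k(k-1)\rho-c(c-1)\bigr)\rho+2c^2\rho_Z-c(c+1)\rho_Z\rho ,
\]
which is the bracket in the mean queue length formula of \cite[Section VI-C]{P19}.

\end{document}
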